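# A Second-Order Optimal Winners-Take-All Mechanism for Regular Crowd-Powered Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform buys unverifiable reports from $N$ individuals, each of whom privately chooses a quality level. Jiang, Wang, Zhou, He and Ying proved a lower bound $V(\theta)$ on the payment per individual in state $\theta$. Their mechanism WINTALL meets it when the platform's estimate of $\theta$ is exact. A finite crowd supplies no exact estimate, which leaves two questions: *what does it cost not to know the state?* and *which mechanism pays no more than that?*

We consider statistically identical individuals and nonnegative payments, and require that nobody gain by lowering her quality, whatever her belief. We assume an identifiable state, nondegenerate best responses, and a prior density with regular ties between winning answers. The minimum total expected payment at the target quality is then
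$$N\,\mathbb E[V(\Theta)]+C+o(1),$$
where $C$ is an explicit integral over the states in which two answers tie. A calibrated version of WINTALL attains this value without knowing the prior. The target is an exact Nash equilibrium when it is the highest quality offered. For $k$-ary randomized response with convex costs, no such cap is needed: the same payment is attained at an exact equilibrium slightly above the target.

## 1. INTRODUCTION

Systems that collect personal data or crowdsourced labels depend on choices they cannot observe. A user decides how much noise to add, and a worker decides how much effort to spend. The only evidence available for rewarding one report is the other reports.

Jiang et al. [9] asked how cheaply a target quality can be bought from individuals with arbitrary beliefs about the state. They bounded the payment from below by giving the state to the platform. WINTALL estimates the state and pays a prize for one winning answer. Its analysis lets each individual identify the estimate with the state she believes in, and the payment equals the bound if the estimate is correct. Accounting for sampling error raises two difficulties.

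- An error in the *prize* changes the return to quality. The incentive constraint must nevertheless hold in every state.
- An error in the *winning answer* wastes money. Near a state where two answers tie, such errors have constant probability however large the crowd is.

Under the conditions of Section 2.3, we show that the first error can be made negligible, and we compute the unavoidable cost of the second.

### 1.1 Main Results

Individuals share a reporting channel, a cost function and a target quality. Payments are evaluated at the target unless stated otherwise.

- Theorem 1 raises the lower bound on the total payment from $N\mathbb E[V(\Theta)]$ to $N\mathbb E[V(\Theta)]+C-o(1)$. It assumes identifiability and a prior density with regular ties. It covers all nonnegative mechanisms that deter quality reductions under every belief, including those that pay huge amounts on rare events.
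- Theorem 2 gives a matching mechanism under an additional best-response condition, which takes the place of the concavity assumption in [9]. Individuals compute their true expected payments, and nothing is assumed about the accuracy of the estimate. The two bounds differ by $o(1)$ *in total over the crowd*.
- Theorem 3 shows that, for channels such as randomized response, no finite mechanism makes an interior target an exact best response on an open set of states. For randomized response with convex costs, Theorem 4 gives exact equilibria that exceed the target by $O(e^{-(N-1)^{1/3}})$.

### 1.2 Related work

The closest results are [9] and the work of Wang, Ying and Zhang [16]. The latter treats a binary state with a commonly known prior and allows arbitrary randomization strategies. Its gap to the genie-aided bound is exponentially small in $N$. In our model, when $C>0$, the optimal gap per individual has order $1/N$ on average and $1/\sqrt N$ in the worst state.

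Peer prediction [14] elicits reports without verification, and [1, 2, 13] include costly effort. Using peers to filter a common shock goes back to [7], and minimum-payment contracts are standard linear programs [3]. Convergence rates for contracts are studied in [5, 12], where the growing sample measures the agent's own action. Here it measures only the state.

We borrow several statistical ideas. Gaussian limits for treatment choice appear in [6], and Bayes regret governed by near-ties appears in [11]. Our lower bound needs a further argument because payments, unlike selection probabilities, are unbounded. Our variance program is related to optimal design [4]. Estimating a reciprocal by a geometric series is known; see [8, 15].

## 2. MODEL

Given $\Theta=\theta$, the private data $S_1,\dots,S_N\in\{1,\dots,d\}$ are independent with law $\theta$, a row vector. The possible states form a compact set $\Omega$ in the relative interior of the probability simplex.

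Before seeing $S_i$, individual $i$ chooses a quality $\xi\in[0,\bar\epsilon]$. Her report $X_i$ lies in a finite set $\mathcal X$ and is drawn from row $S_i$ of a stochastic matrix $P_\xi$. She incurs a strictly increasing cost $g(\xi)$, with $g(0)=0$. Both $P_\xi$ and $g$ are twice continuously differentiable in $\xi$.

The target is $\epsilon\in(0,\bar\epsilon]$. Write $P=P_\epsilon$, $P'=\partial_\xi P_\xi|_{\xi=\epsilon}$ and $g'=g'(\epsilon)$, and assume $g'>0$. Define
$$q(\theta)=\theta P,\qquad b(\theta)=\theta P',\qquad \ell_x=b_x/q_x,\qquad \ell_*=\max_x\ell_x .$$
An answer attaining $\ell_*(\theta)$ is a *winner* at $\theta$. The lower bound of [9] is
$$V(\theta)=g'/\ell_*(\theta).$$

### 2.1 Cost-Aware Platform

The platform pays $R_i(\mathbf X)\ge0$, possibly with additional randomization. Fix an individual $i$, and let her $n=N-1$ peers use quality $\epsilon$. The column vector $r(\theta)$ has entries
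$$r_x(\theta)=\mathbb E_\theta[R_i(x,\mathbf X_{-i})].$$
Her expected payment at the target is $q(\theta)r(\theta)$. Its *excess* is $e(\theta)=q(\theta)r(\theta)-V(\theta)$.

### 2.2 Strategic Individuals

In state $\theta$, quality $\xi$ gives the payoff
$$U_\theta(\xi)=\theta P_\xi\, r(\theta)-g(\xi).$$
An individual maximizes the average of $U_\theta$ under her belief, which may be any distribution on $\Omega$.

### 2.3 Minimum Payment Incentive Mechanism

We call a mechanism **bias-free** if, for every individual,
$$U_\theta(\epsilon)\ge U_\theta(\xi)\qquad\text{for all }\theta\in\Omega,\ \xi<\epsilon. \tag{1}$$
Under every belief some best response is then at least $\epsilon$, which is the one-sided requirement of [9]. Participation is also rational, since $U_\theta(0)\ge0$. Condition (1) is necessary for the target to be a Nash equilibrium under all beliefs, and it is sufficient when $\bar\epsilon=\epsilon$.

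Let $\mathrm{OPT}_N$ be the infimum of $\mathbb E\sum_iR_i(\mathbf X)$ at the target, over nonnegative bias-free mechanisms.

Put $D_{xy}=\ell_x-\ell_y$, and let $T_{xy}\subseteq\Omega$ be the set where both $x$ and $y$ win. On the positive orthant $D_{xy}$ is homogeneous of degree zero, so its gradient satisfies $\theta\nabla D_{xy}(\theta)=0$. Let $\nabla_0$ denote the gradient along the simplex. Densities refer to Euclidean volume on the simplex, and $dS$ is surface measure (counting measure if $d=2$). We use three conditions.

- **(A1) Identifiability.** $P$ has rank $d$ and no zero column, and $b(\theta)\ne0$ on $\Omega$. Since $\sum_xb_x=0$, this gives $\ell_*>0$.
- **(A2) Nondegenerate best response.** For each $\theta\in\Omega$ and each winner $x$ at $\theta$, the function
$$u_{\theta,x}(\xi)=\frac{g'}{b_x(\theta)}(\theta P_\xi)_x-g(\xi)$$
has $\epsilon$ as its only maximizer, and $u''_{\theta,x}(\epsilon)<0$.
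- **(A3) Regular ties.** At a state with distinct winners $x,y$, we have $\nabla_0D_{xy}\ne0$. At a state with distinct winners $x,y,w$, the vectors $\nabla_0D_{xy}$ and $\nabla_0D_{xw}$ are linearly independent. The prior has a bounded density $\pi$, zero outside $\Omega$ and continuous at $S$-almost every point of each $T_{xy}$.

In [9], $u_{\theta,x}$ is assumed strictly concave. Condition (A2) drops global concavity but asks for nonzero curvature at the target.

## 3. A CALIBRATED WINNERS-TAKE-ALL INCENTIVE MECHANISM

We begin with the lower bound. For $\psi\in\mathbb R^d$, define
$$\sigma^2(\theta,\psi)=\inf\Big\{\sum_{w\in\mathcal X}q_w(\theta)\frac{v_w^2}{a_w}\ :\ a>0,\ Pa=\mathbf 1,\ Pv=\psi\Big\}, \tag{2}$$
and set $\sigma_{xy}^2(\theta)=\sigma^2(\theta,\nabla D_{xy}(\theta))$. This is the variance with which a payment rule can resolve a tie between $x$ and $y$. Summing over unordered pairs of distinct answers, let
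$$C=\frac{g'}2\sum_{\{x,y\}}\int_{T_{xy}}\frac{\pi\,\sigma_{xy}^2}{\ell_*^2\,|\nabla_0D_{xy}|}\,dS. \tag{3}$$

**THEOREM 1.** *Under (A1) and (A3),*
$$\mathrm{OPT}_N\ge N\,\mathbb E[V(\Theta)]+C-o(1).$$
*If $C>0$, there is also $c>0$ such that, for all large $N$, every nonnegative bias-free mechanism has $\sup_\Omega e\ge cN^{-1/2}$ for every individual.* □

All proofs are in the appendix.

To match the bound, almost the whole sample must go to resolving ties, while the prize must have negligible bias. Set
$$m=\lfloor n^{4/5}\rfloor,\quad k=\lfloor n^{2/5}\rfloor,\quad n'=n-m-k^2,\quad \tau=n^{-3/8},\quad \eta=e^{-n^{1/3}}.$$
Fix a matrix $Q$ with $PQ=I$. Its row $Q_{X_j}$ is an unbiased estimate of $\theta$. Also fix $0<B_0<B_1$ such that $2B_0\le b_x(\theta)\le B_1/2$ whenever $\theta\in\Omega$ and $\ell_x(\theta)\ge\ell_*(\theta)/2$.

**Calibrated WINTALL**

The platform announces $\epsilon$, collects the reports, and does the following for each individual $i$.

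1. Split her peers uniformly at random into a pilot group of size $m$, $k$ calibration batches of size $k$, and a tie-breaking group $\mathcal T$ of size $n'$.

2. Let $\hat\theta$ be a point of $\Omega$ nearest to the pilot average of $Q_{X_j}$. Let $x$ and $y$ have the largest and second largest scores $\ell(\hat\theta)$.

3. If $D_{xy}(\hat\theta)>\tau$, set $\hat x=x$ and $\Lambda=1$. Otherwise let $(a,v)$ solve (2) at $(\hat\theta,\nabla D_{xy}(\hat\theta))$, with the extra constraints $a_w\ge1/\log n$, and compute
$$\hat D=D_{xy}(\hat\theta)+\frac1{n'}\sum_{j\in\mathcal T}\frac{v_{X_j}}{a_{X_j}},\qquad \Lambda=\prod_{j\in\mathcal T}a_{X_j}.$$
Set $\hat x=x$ if $\hat D\ge0$, and $\hat x=y$ otherwise.

4. Let $c_s$ be the average of $(QP')_{X_j,\hat x}$ over batch $s$, clipped to $[B_0,B_1]$. Put
$$W=\frac{g'}{B_1}\sum_{h=0}^{k}\ \prod_{s=1}^{h}\Big(1-\frac{c_s}{B_1}\Big).$$

5. Pay $(1+\eta)\Lambda W$ if $X_i=\hat x$, and zero otherwise. □

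The mechanism uses $\Omega$, $P$, $P'$ and $g'$, but not the prior.

**THEOREM 2.** *Assume (A1) and (A2). For all large $N$, Calibrated WINTALL has the following properties.*

*(a) It is nonnegative and bias-free. Under every belief, each best response to peers at the target lies in $[\epsilon,\epsilon+O(\eta)]$ and gains $O(\eta^2)$ over the target. If $\bar\epsilon=\epsilon$, the target is a strict Nash equilibrium under all beliefs.*

*(b) The excess is $O(N^{-3/8})$ uniformly on $\Omega$. It is $O(\eta)$ at each fixed state with a unique winner.*

*(c) If (A3) also holds, the total expected payment is $N\mathbb E[V(\Theta)]+C+o(1)$. Consequently,*
$$\mathrm{OPT}_N=N\,\mathbb E[V(\Theta)]+C+o(1).\qquad\square$$

**Remark (the weights).** If $P$ is square, $Pa=\mathbf1$ forces $a=\mathbf1$. Then $\Lambda=1$ and no payment exceeds $2g'/B_0$.

In general, fixing $a=\mathbf 1$ in (2) gives the Cramér–Rao variance, and other weights can do strictly better. Suppose each output of a square channel is erased with probability $\rho$. The Cramér–Rao variance grows by the factor $1/(1-\rho)$. Weights tending to $0$ on erasures and to $1/(1-\rho)$ elsewhere remove this factor. Such weights produce large, rare payments. A platform that wants bounded payments can fix $a=\mathbf1$, and the same proof gives the upper bound with the Cramér–Rao variance in (3).

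The next result explains why (1) is one-sided.

**THEOREM 3.** *Suppose $\epsilon<\bar\epsilon$, $\Omega$ has nonempty interior in the simplex, and $\theta^\circ P'=0$ for some probability vector $\theta^\circ$, which need not lie in $\Omega$. Then for no $N$ does any mechanism make the target a Nash equilibrium under all beliefs, even if negative payments are allowed.* □

Without (A2) and (A3), the leading term can still be identified. Consider the known-state minimum-payment program
$$V^\downarrow(\theta)=\min\{q(\theta)r:\ r\ge0,\ \ \theta(P-P_\xi)r\ge g(\epsilon)-g(\xi)\ \text{ for all }\xi<\epsilon\}.$$

**PROPOSITION 1.** *Assume (A1) and that this program is feasible throughout $\Omega$. Every nonnegative bias-free mechanism pays each individual at least $V^\downarrow(\theta)$ in expectation. Some such mechanism pays at most $V^\downarrow(\theta)+O(N^{-1/2})$, uniformly on $\Omega$.* □

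Under (A2), $V^\downarrow=V$. So under (A1)–(A3) with $C>0$, the optimal worst-state excess has order exactly $N^{-1/2}$.

## 4. APPLICATIONS

Consider private distribution estimation with randomized response on $M$ symbols [10]. Let $\theta^\circ$ be the uniform distribution. In the parametrization of [9],
$$\theta P_\xi=\theta^\circ+\lambda(\xi)(\theta-\theta^\circ),\qquad \lambda(\xi)=\frac{\xi}{\xi+M}.$$
Assume that $g$ is convex and $\theta^\circ\notin\Omega$. Then (A1) holds, and
$$\ell_x=\frac{M-1/q_x}{\epsilon(\epsilon+M)},$$
so the winners are the most likely symbols. Condition (A2) follows from $\lambda''<0$. At a tie, $\nabla_0D_{xy}$ is a nonzero multiple of the difference of two coordinate vectors, so the gradient conditions in (A3) hold automatically.

At a tie with $q_x=q_y=q_*$,
$$\sigma_{xy}^2=\frac{2}{q_*^3\epsilon^2(\epsilon+M)^2},\qquad |\nabla_0D_{xy}|=\frac{\sqrt2}{q_*^2(\epsilon+M)^2}.$$
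Writing $\theta_*=\max_x\theta_x$, we obtain
$$V(\theta)=g'\,\frac{(\epsilon+M)(\epsilon\theta_*+1)}{M\theta_*-1},\qquad
C=\frac{g'\,(\epsilon+M)^3}{\sqrt2\,\epsilon^2}\sum_{\{x,y\}}\int_{T_{xy}}\frac{\epsilon\theta_*+1}{(M\theta_*-1)^2}\,\pi\,dS. \tag{4}$$
For $M=2$ there are no ties in $\Omega$, so $C=0$. For $M\ge3$, $C>0$ whenever $\pi$ is continuous and positive at some tie.

The uniform distribution satisfies $\theta^\circ P'=0$, so Theorem 3 applies to this channel whenever $\Omega$ has interior. An exact equilibrium nevertheless exists just above an interior target.

**THEOREM 4.** *In this setting let $\epsilon<\bar\epsilon$. Run Calibrated WINTALL for a compact neighborhood $\Omega^+$ of $\Omega$ that avoids $\theta^\circ$ and the boundary of the simplex. For all large $N$ and every profile of beliefs on $\Omega$, there is a pure Nash equilibrium with all qualities in $[\epsilon,\epsilon+O(\eta)]$. If the prior satisfies (A3), the total expected payment at this equilibrium is $N\mathbb E[V(\Theta)]+C+o(1)$, with $V$ and $C$ as in (4).* □

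## 5. CONCLUSIONS

Under (A1)–(A3), not knowing the state costs the platform a total of $C+o(1)$, and Calibrated WINTALL attains this cost without a prior. We have not treated heterogeneous channels, the second-order term at degenerate ties, or uniqueness of equilibrium. When qualities above the target are available, we proved the existence of a nearby exact equilibrium only for randomized response. For other channels, Theorem 2(a) gives an $O(\eta^2)$-equilibrium.

## APPENDIX

Throughout, $\Phi$ is the standard normal distribution function, and $c$ denotes positive constants independent of $n$.

### A. Proof of Theorem 1

Dividing (1) by $\epsilon-\xi$ and letting $\xi\uparrow\epsilon$ gives $br\ge g'$ on $\Omega$. Hence every term on the right of the identity
$$\ell_*\,e=\sum_wq_wr_w(\ell_*-\ell_w)+(br-g') \tag{5}$$
is nonnegative. We bound these terms along curves that cross the ties. The curves come from the dual of (2).

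**LEMMA 1.** *The function $\sigma^2$ is continuous, and it is positive for $\psi\neq0$. If $\psi\ne0$ and $\theta\psi=0$, there are row vectors $\alpha,\beta$ with $\beta\mathbf1=0$, $\beta\psi=1$, $\alpha\mathbf1=1/\sigma^2(\theta,\psi)$, and*
$$(\alpha P)_w\ge(\beta P)_w^2/q_w(\theta)\quad\text{for all }w. \tag{6}$$

*Proof.* The pair $(\mathbf1,Q\psi)$ is feasible in (2), and the objective is jointly convex. So $\sigma^2$ is finite and convex in $\psi$, hence continuous in $\psi$. A small change in $\theta$ multiplies each coefficient $q_w$ by a factor near one, which gives joint continuity. Feasible vectors $a$ are bounded because $P$ has no zero column. Thus $\sigma^2\ge c|\psi|^2$.

The constraints are affine and can be met in the open domain $a>0$, so strong duality holds and the dual is attained. Use multipliers $\alpha$ for $Pa=\mathbf 1$ and $-2\beta$ for $Pv=\psi$. Minimizing over $v$ gives $v_w=a_w(\beta P)_w/q_w$. Minimizing next over $a$ gives
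$$\sigma^2=\max\{2\beta\psi-\alpha\mathbf1:\ (6)\text{ holds}\}.$$

Take a maximizer and put $s=\beta\mathbf1$. The pair $(\alpha-2s\beta+s^2\theta,\ \beta-s\theta)$ satisfies (6) and raises the objective by $s^2$. Hence $s=0$. The pairs $(t^2\alpha,t\beta)$ are also feasible, and optimality at $t=1$ gives $\beta\psi=\alpha\mathbf1=\sigma^2$. Taking $t=\sigma^{-2}$ proves the lemma. ∎

Fix a sequence of nonnegative bias-free mechanisms and one individual in each. Write $e_n$ for her excess.

**LEMMA 2.** *Let $z$ be an interior point of $\Omega$ whose winners are exactly $x$ and $y$. Suppose $\alpha,\beta$ satisfy (6) at $z$, with $\beta\mathbf1=0$ and $\nu=\beta\nabla D_{xy}(z)>0$. Put $J=\alpha\mathbf1$ and*
$$\gamma_z(t)=\frac{z+t\beta+t^2\alpha/2}{1+t^2J/2}.$$
*Then for every $L>0$,*
$$\liminf_n\ \sqrt n\int_{-L}^Le_n\big(\gamma_z(t/\sqrt n)\big)\,dt\ \ge\ \frac{2g'\nu}{\ell_*(z)^2}\int_0^Lt\,\Phi(-t\sqrt J)\,dt.$$

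*Proof.* Summing (6) over $w$ shows $J>0$. Define
$$s_w=(\beta P)_w/q_w(z),\qquad \kappa_w=(\alpha P)_w/q_w(z)-s_w^2\ge0.$$
By Taylor expansion, the log likelihood ratio of the peers' reports at $\gamma_z(t/\sqrt n)$, relative to $z$, is
$$tZ+\tfrac12t^2(K-J)+O(n^{-1/2}),\qquad Z=\frac1{\sqrt n}\sum_{j\ne i}s_{X_j},\quad K=\frac1n\sum_{j\ne i}\kappa_{X_j}.$$
The error is uniform over $|t|\le L$ and over *all* samples, and $K\ge0$ on all samples. This is what allows unbounded payments.

Let $Z_0$ be an independent standard normal variable, and define finite nonnegative measures
$$\mu_{n,w}(A)=\mathbb E_z\big[R_i(w,\mathbf X_{-i})\,\mathbf 1\{Z+\sqrt K Z_0\in A\}\big].$$
Then
$$r_w\big(\gamma_z(t/\sqrt n)\big)=(1+O(n^{-1/2}))\,e^{-t^2J/2}\int e^{tu}\,\mu_{n,w}(du). \tag{7}$$

We may assume the lower limit is finite and pass to a subsequence attaining it. Along it $\int_{-L}^Le_n\,dt\to0$, so the integral of (7) over $[-L,L]$ is bounded. Therefore $\int u^{-1}\sinh(Lu)\,\mu_{n,w}(du)$ is bounded. It follows that the measures have bounded mass, are tight, and integrate $e^{tu}$ uniformly for each $|t|<L$. Along a further subsequence they converge weakly to measures $\mu_w$, and (7) converges on $(-L,L)$ to the continuous function
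$$f_w(t)=e^{-t^2J/2}\int e^{tu}\,\mu_w(du).$$

From here on, evaluate $q$, $b$ and $\ell_*$ at $z$. Apply Fatou's lemma to each term of (5), using $\int e_n\,dt\to0$. This gives $f_w=0$ for $w\notin\{x,y\}$, and
$$b_xf_x+b_yf_y=g'\quad\text{on }(-L,L).$$
By uniqueness of moment generating functions, $(b_x\mu_x+b_y\mu_y)/g'$ is the law $\mathcal N(0,J)$. So $b_x\mu_x/g'$ has a density $\varphi\in[0,1]$ with respect to that law, and
$$b_xf_x(t)/g'=\int\varphi\,d\mathcal N(tJ,J).$$
Thus the limiting mechanism is a statistical test. The Neyman–Pearson lemma gives
$$b_yf_y(t)+b_xf_x(-t)\ge2g'\Phi(-t\sqrt J),\qquad 0<t<L.$$

Finally, $\sqrt nD_{xy}(\gamma_z(t/\sqrt n))\to\nu t$. For $t>0$, identity (5) shows that the lower limit of $\sqrt n\,e_n$ is at least $\nu t\,b_yf_y(t)/\ell_*^2$ at $t$, and at least $\nu t\,b_xf_x(-t)/\ell_*^2$ at $-t$. Add these bounds and apply Fatou's lemma. ∎

*Proof of Theorem 1.* Call a tie *good* if it has exactly two winners and $\pi$ is continuous and positive there. Good ties are interior to $\Omega$. By (A3), triple ties have zero surface measure, so good ties carry the whole integral (3).

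Fix $\delta\in(0,1)$. At a good tie $z_0\in T_{xy}$, take $\alpha,\beta$ from Lemma 1 with $\psi=\nabla D_{xy}(z_0)$. Add a small positive multiple of $z_0$ to $\alpha$, making (6) strict. The same pair then satisfies the hypotheses of Lemma 2 at all good ties $z$ near $z_0$, with
$$\nu(z)^2/J\ge(1-\delta)\sigma_{xy}^2(z).$$
By inner regularity, choose finitely many disjoint compact sets $F$ of good ties that carry all but $\delta$ of (3), each lying in one such neighborhood in one $T_{xy}$.

For each $F$, the map $(z,t)\mapsto\gamma_z(t)$, with $z$ on the surface $D_{xy}=0$, has Jacobian $\nu(z)/|\nabla_0D_{xy}(z)|>0$ at $t=0$. It is therefore a diffeomorphism near $F\times\{0\}$. For large $n$, the images of the sets $F\times[-L/\sqrt n,L/\sqrt n]$ are disjoint. Since $e_n\ge0$ on $\Omega$, a change of variables, Fatou's lemma and Lemma 2 yield
$$\liminf_n\ n\int\pi e_n\ \ge\ \sum_F\int_F\frac{2g'\pi\nu^2}{\ell_*^2|\nabla_0D_{xy}|}\Big(\int_0^Lt\,\Phi(-t\sqrt J)\,dt\Big)dS.$$
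As $L\to\infty$, the inner integral tends to $1/(4J)$. Letting $\delta\to0$ gives $\liminf n\int\pi e_n\ge C$.

Apply this to the least-paid individual in each mechanism to obtain the first claim. If $C>0$, a good tie exists. Lemma 2 at that tie bounds $\liminf\sqrt n\sup_\Omega e_n$ below by a positive constant that does not depend on the sequence. This is the second claim. ∎

### B. Proof of Theorem 2

All estimates are uniform in $\theta\in\Omega$ unless stated otherwise.

**Near-winners.** Whenever $b_x(\theta)>0$, we have $u'_{\theta,x}(\epsilon)=0$. So $(u_{\theta,x}(\epsilon)-u_{\theta,x}(\xi))/(\xi-\epsilon)^2$ extends to a jointly continuous function of $(\theta,\xi)$. By (A2), it is positive on the compact set where $x$ wins. Hence there is $\delta_0\in(0,\min_\Omega\ell_*/2]$ such that
$$u_{\theta,x}(\xi)\le u_{\theta,x}(\epsilon)-c(\xi-\epsilon)^2 \tag{8}$$
for every $x$ in $\mathcal W(\theta)=\{x:\ell_x(\theta)\ge\ell_*(\theta)-\delta_0\}$.

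**The weights.** Since $Pa=\mathbf1$, the numbers $q_w(\theta)a_w$ form a probability distribution. Given the pilot, multiplying by $\Lambda$ is the same as drawing the tie-breaking reports independently from this *tilted law*. Thus
$$p_w(\theta)=\mathbb E_\theta[\Lambda\mathbf 1\{\hat x=w\}]$$
is a probability vector, and tilting leaves the law of the pilot unchanged.

We always have $\ell_{\hat x}(\hat\theta)\ge\ell_*(\hat\theta)-\tau$. So $\hat x\notin\mathcal W(\theta)$ requires a pilot error of constant size. By Hoeffding's inequality, $p$ gives mass $O(e^{-cm})$ to such answers.

**The prize.** Always $0<W\le g'/B_0$. The calibration batches are independent of $(\hat x,\Lambda)$. Given $\hat x=w$, let $\bar c$ be the common mean of the independent variables $c_s$. Summing the geometric series gives
$$\mathbb E[W\mid\hat x=w]=\frac{g'}{\bar c}\Big(1-(1-\bar c/B_1)^{k+1}\Big).$$
Before clipping, each batch average has mean $b_w(\theta)$. For $w\in\mathcal W(\theta)$ this mean lies in $[2B_0,B_1/2]$, so Hoeffding's inequality gives $\bar c=b_w(\theta)+O(e^{-ck})$.

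Let $p^\circ$ be $p$ conditioned on $\mathcal W(\theta)$. Put $r^\circ_w=p^\circ_wg'/b_w$ on $\mathcal W(\theta)$, and $r^\circ_w=0$ elsewhere. We have shown
$$r=(1+\eta)r^\circ+O(e^{-ck}),\qquad e^{-ck}=o(\eta). \tag{9}$$

**Part (a).** Since $\theta P_\xi r^\circ-g(\xi)=\sum_wp^\circ_wu_{\theta,w}(\xi)$, relations (8) and (9) give
$$U_\theta(\xi)-U_\theta(\epsilon)\le-c(\xi-\epsilon)^2+\eta\,(g(\xi)-g(\epsilon))+o(\eta)\,|\xi-\epsilon|.$$
For $\xi<\epsilon$ we have $g(\epsilon)-g(\xi)\ge c(\epsilon-\xi)$, so the right side is negative for large $n$. For $\xi>\epsilon$ it is at most $-c(\xi-\epsilon)^2+O(\eta)(\xi-\epsilon)$. Averaging these bounds over any belief proves (a).

**Part (b).** By (9),
$$e(\theta)=g'\sum_{w\in\mathcal W(\theta)}p_w\Big(\frac1{\ell_w}-\frac1{\ell_*}\Big)+O(\eta). \tag{10}$$
Let $\mathcal G$ be the event that $|\hat\theta-\theta|\le\tau$ and $|\ell_w(\hat\theta)-\ell_w(\theta)|\le\tau/2$ for all $w$. It fails with probability $O(e^{-cm\tau^2})=O(e^{-cn^{1/20}})$. On $\mathcal G$ we have $\ell_*(\theta)-\ell_{\hat x}(\theta)\le2\tau$, so $e=O(\tau)$. At a fixed state with a unique winner, a wrong choice requires a pilot error of constant size, so $e=O(\eta)$.

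**Part (c).** The failure of $\mathcal G$ and the $O(\eta)$ term contribute $o(1/n)$ to (10). Let $\Delta_2$ and $\Delta_3$ be the gaps from the largest score at $\theta$ to the second and third largest, with $\Delta_3=\infty$ if $|\mathcal X|=2$. By (A3) and compactness, $\{\Delta_2\le2\tau\}$ has volume $O(\tau)$ and $\{\Delta_3\le4\tau\}$ has volume $O(\tau^2)$.

If $\Delta_2>2\tau$, the true winner is chosen on $\mathcal G$. The region $\Delta_3\le4\tau$ contributes $O(\tau^3)=o(1/n)$ to $\int\pi e$.

It remains to treat the region where $\Delta_2\le2\tau$ and $\Delta_3>4\tau$. On $\mathcal G$, the pilot finds the true top pair $\{x,y\}$. If it skips the tie-breaking test, its choice is correct. Otherwise, write $D=D_{xy}$ and $\psi=\nabla D(\hat\theta)$, and condition on the pilot. Under the tilted law, $v_{X_j}/a_{X_j}$ has mean $\theta Pv=(\theta-\hat\theta)\psi$. Hence
$$\mathbb E\hat D=D(\theta)+O(\tau^2)=D(\theta)+o(n^{-1/2}).$$

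Mixing any feasible pair in (2) with $(\mathbf1,Q\psi)$, with weight $1/\log n$ on the latter, enforces the extra constraints of step 3. By convexity, those constraints raise the value by $O(1/\log n)$. The variance of a summand is therefore
$$\sum_wq_w(\theta)v_w^2/a_w-(\theta\psi)^2=\sigma_{xy}^2(\theta)+o(1).$$
It is bounded away from zero in this region, by (A3) and Lemma 1. The objective is bounded and $a_w\ge1/\log n$, so $|v_w/a_w|=O(\sqrt{\log n})$. By the Berry–Esseen theorem, the tilted probability of a wrong choice is
$$\Phi\Big(-(1+o(1))\frac{\sqrt n\,|D(\theta)|}{\sigma_{xy}(\theta)}+o(1)\Big)+O\Big(\sqrt{\frac{\log n}n}\Big).$$
A wrong choice costs $g'|D|/(\ell_x\ell_y)$ in (10). The Berry–Esseen remainder thus integrates to $O(\tau^2\sqrt{(\log n)/n})=o(1/n)$.

For the main term, use coordinates $(z,D)$ near $T_{xy}$, with $z$ on the surface $D=0$. The volume element on that surface is $dS\,dD/|\nabla_0D|$. Substitute $t=\sqrt nD$. After multiplication by $n$, the integrand is dominated by a constant times $|t|\Phi(1-c|t|)$. The set of states in $\Omega$ with top pair $\{x,y\}$ is closed and meets the surface in $T_{xy}$, so points $z\notin T_{xy}$ contribute nothing in the limit. The reverse Fatou lemma gives
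$$\limsup_n\ n\int\pi e\le\sum_{\{x,y\}}\int_{T_{xy}}\frac{g'\pi}{\ell_*^2|\nabla_0D_{xy}|}\Big(\int_{\mathbb R}|t|\,\Phi(-|t|/\sigma_{xy})\,dt\Big)dS.$$
The inner integral is $\sigma_{xy}^2/2$, so the right side is $C$. Summing over individuals and using Theorem 1 proves (c). ∎

### C. Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* We adapt the classical proof that a binomial sample admits no unbiased estimator of $1/p$. An interior best response under the point belief $\theta$ satisfies $\theta P'r(\theta)=g'$. Each $r_x(\theta)$ is a polynomial in $\theta$. Since the identity holds on an open subset of the simplex, it holds on the whole simplex. At $\theta^\circ$ it reads $0=g'$, a contradiction. ∎

*Proof of Proposition 1.* By (1), $r(\theta)$ is feasible for the program, which gives the lower bound.

Since $g(\epsilon)-g(\xi)\ge c(\epsilon-\xi)$ for $\xi<\epsilon$, there is a constant $A$ with
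$$|(\theta-\theta')(P-P_\xi)r|\le A\,|\theta-\theta'|\,|r|\,(g(\epsilon)-g(\xi)). \tag{11}$$
So if $r$ is feasible at $\theta'$, then $r/(1-A|r||\theta-\theta'|)$ is feasible at nearby $\theta$. By compactness, $V^\downarrow$ is bounded. The minimizers $r^*(\theta)$ are then bounded, because $q$ is bounded below. The same rescaling now shows that $V^\downarrow$ is Lipschitz.

Compute $\hat\theta$ as in step 2, using all $n$ peers, and pay $(1+A'/\sqrt n)\,r^*_{X_i}(\hat\theta)$. We have $\mathbb E|\hat\theta-\theta|=O(n^{-1/2})$. For a large constant $A'$ and all large $n$, (11) therefore gives (1). The expected payment is $V^\downarrow(\theta)+O(n^{-1/2})$. ∎

### D. Proof of Theorem 4

Parametrize quality by $\lambda$, and put $\lambda_0=\lambda(\epsilon)$. The cost $h(\lambda)=g(M\lambda/(1-\lambda))$ is convex, with $h_1=h'(\lambda_0)>0$ and $h_2=h''(\lambda_0)>0$. Up to a term independent of $\lambda_i$, individual $i$ has payoff
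$$\lambda_iF_i(\lambda_{-i})-h(\lambda_i).$$
Here $F_i$ is her belief's average of $(\theta-\theta^\circ)r$, with $r$ computed for peers at levels $\lambda_{-i}$. This payoff is concave in $\lambda_i$, so it suffices to solve $h'(\lambda_i)=F_i(\lambda_{-i})$ for all $i$.

The function $F_i$ is symmetric, because the split is random, and it is affine in each coordinate. Since $P$ is square, payments are bounded. So $F_i$ and its second partial derivatives are bounded on $[0,1]^n$, uniformly in $n$.

Write $\lambda_j=\lambda_0+\delta_j$ with $\max_j|\delta_j|=O(\eta)$, and let $\bar\lambda$ be the mean level of the peers. By symmetry, the first-order term in the expansion around $(\bar\lambda,\dots,\bar\lambda)$ vanishes. Hence
$$F_i(\lambda_{-i})=F_i(\bar\lambda,\dots,\bar\lambda)+O(n^2\eta^2).$$
Peers at level $\bar\lambda$ in state $\theta$ report as peers at the target would in the state
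$$\theta'=\theta^\circ+(\bar\lambda/\lambda_0)(\theta-\theta^\circ)\in\Omega^+.$$
By (9), $(\theta'-\theta^\circ)r(\theta')=(1+\eta)h_1+o(\eta)$. So, uniformly over beliefs,
$$F_i(\lambda_{-i})=(1+\eta)h_1\lambda_0/\bar\lambda+o(\eta).$$

The peers' mean differs from the mean over all $N$ individuals by $O(\eta/N)$. The equilibrium equations therefore take the form
$$H\delta=h_1\eta\mathbf1+E(\delta),\qquad H=h_2I+\frac{h_1}{\lambda_0N}\mathbf1\mathbf1^{\top},$$
where $E$ is continuous and $\|E(\delta)\|_\infty=o(\eta)$ uniformly. Direct inversion gives $\|H^{-1}\|_\infty\le2/h_2$ and $H^{-1}h_1\mathbf1=\kappa\mathbf1$, where $\kappa=h_1/(h_2+h_1/\lambda_0)$. For large $N$, the map
$$\delta\mapsto\kappa\eta\mathbf1+H^{-1}E(\delta)$$
sends $[\kappa\eta/2,\,3\kappa\eta/2]^N$ into itself. Brouwer's theorem supplies a fixed point, which is the required equilibrium.

Moving from the target to this equilibrium changes the law of $\mathbf X$ by $O(N\eta)$ in total variation. The total expected payment thus changes by $O(N^2\eta)=o(1)$. Enlarging $\Omega$ to $\Omega^+$ does not alter (3), because $\pi$ vanishes outside $\Omega$. Theorem 2(c) completes the proof. ∎
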